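# On the best attainable accuracy of the generalized singular values of a perturbed matrix pair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the real matrices $A$ and $B$ have $n$ columns, at least $n$ rows and no common null vector, and suppose that they are given with an error of known size $\epsilon$. To first order, a simple generalized singular value is then uncertain by $\epsilon\|x_i\|$ in the chordal metric, where $x_i$ is its right generalized singular vector. The exact GSVD of the data can miss this accuracy by an unbounded factor. We prove that the accuracy is nevertheless attainable, with no assumption on gaps, conditioning or the size of $\epsilon$. For $0\le k<n$, the data determine a list of $n+k$ numbers that contains, one-to-one, approximations of all the true values with errors at most $C\frac{n}{k+1}\epsilon\|x_i\|$, where $C$ is absolute. Among bounds valid for all $\epsilon$, the factor $n/(k+1)$ is optimal up to a constant. Polynomially many backward stable inertia computations on augmented matrices yield a list of exactly $n$ numbers with the factor $\mathcal O(n^{3/2})$. They also attain the optimal factor when the approximations need not be one-to-one.

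**Keywords.** Generalized singular value decomposition, condition number, forward stability, augmented matrix, inertia, Schur multiplier

## 1 Introduction

The generalized singular value decomposition (GSVD) is due to Van Loan [17] and to Paige and Saunders [13]. Let $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{p\times n}$ with $m,p\ge n$. We identify the pair $(A,B)$ with the stacked matrix $Z=[A;B]$, and call it regular if $\operatorname{rank}Z=n$. A regular pair has a GSVD

$$
Ax_i=\alpha_iu_i,\qquad Bx_i=\beta_iv_i,\qquad \alpha_i=\sin\theta_i,\quad\beta_i=\cos\theta_i,\qquad i=1,\dots,n. \tag{1.1}
$$

Here $X=[x_1,\dots,x_n]$ is nonsingular, the $u_i$ and the $v_i$ form orthonormal systems, and $\theta_i\in[0,\pi/2]$. The generalized singular values are $\sigma_i=\tan\theta_i$. Since the chordal distance between $\tan\theta$ and $\tan\varphi$ is $|\sin(\theta-\varphi)|$, we measure all errors in the angles.

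For large pairs, the GSVD is often computed from an equivalent eigenvalue problem. Huang and Jia [8] compare the two augmented formulations of Hochstenbach [7]. For sufficiently small perturbations they bound the error of each value in terms of its own vector $x_i$, and they show which formulation to choose when $A$ or $B$ is well conditioned. Zwaan [18] gives a formulation without cross products. In both papers the formulations are compared with a dense GSVD algorithm.

Two kinds of perturbation results describe what such an algorithm achieves. The bounds of Sun [15], Paige [12] and Li [9] hold for finite perturbations. They are of order $\epsilon\|Z^\dagger\|=\epsilon\|X\|$ for every value, and give no information for a numerically singular pair. Individual condition numbers [16] give the bound $\epsilon\|x_i\|$, which can be much smaller, but only in the limit $\epsilon\to0$.

The same difficulty is known for eigenvalue problems. Mathias and Li [11] obtain individual bounds for definite pairs under smallness and gap conditions. Epperly, Lin and Nakatsukasa [6] analyze truncation for nearly singular definite pairs and, under a gap condition, obtain errors that are in general a fractional power of the noise. Lotz and Noferini [10] treat random perturbations of singular problems.

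Behind the choice of a formulation there is thus a more basic question. *How accurately can any method determine the individual generalized singular values from inexact data?* To make it precise, let the data be a matrix $\widetilde Z=[\widetilde A;\widetilde B]$ of arbitrary rank and a number $\epsilon>0$. The true pair is an unknown member of

$$
\mathcal B=\{Z\ \text{regular}:\ \|Z-\widetilde Z\|\le\epsilon\}.
$$

We call a list $\varphi_1,\dots,\varphi_N\in[0,\pi/2]$ **$K$-accurate** if, for every $Z\in\mathcal B$ and every GSVD (1.1) of $Z$, there are distinct indices $j(1),\dots,j(n)$ such that

$$
|\theta_i-\varphi_{j(i)}|\le K\epsilon\|x_i\|,\qquad i=1,\dots,n. \tag{1.2}
$$

The list depends only on the data. The assignment $j(\cdot)$ may depend on $Z$ and need not preserve the order.

Our main result is that, for lists of length $n+k$ with $0\le k<n$, the smallest $K$ that can be achieved for all data is of order

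$$
\frac{n}{k+1}.
$$

Thus $n$ numbers attain all the first order bounds simultaneously up to a factor proportional to $n$. Any fixed percentage of additional numbers makes the factor independent of the dimensions. To the best of our knowledge, no estimate of the form (1.2) with $K$ independent of gaps and conditioning has appeared in the literature. Our results concern the values only, not the vectors.

The paper proceeds as follows. Section 2 shows that the GSVD of the data and its truncations do not satisfy (1.2), and proves a packing inequality for approximate GSVD components. Section 3 establishes the main result. Section 4 computes lists from augmented matrices in the presence of rounding errors, and Section 5 concludes.

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_1$ for the sum of the singular values and $\mathrm i$ for the imaginary unit. Constants called absolute, and those hidden in $\mathcal O(\cdot)$, do not depend on $m,p,n,k,\epsilon$ or the matrices.

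## 2 Perturbation analysis of GSVD components

For a component in (1.1), put $w_i=[\alpha_iu_i;\beta_iv_i]$ and $z_i=[\beta_iu_i;-\alpha_iv_i]$. These are unit vectors. Since $A^Tu_i=\alpha_iX^{-T}e_i$ and $B^Tv_i=\beta_iX^{-T}e_i$, they satisfy

$$
Zx_i=w_i,\qquad Z^Tz_i=0. \tag{2.1}
$$

The quotient $\|Ax\|/\|Bx\|$ is stationary at $x_i$. Hence a simple angle $\theta_i\in(0,\pi/2)$ has derivative $z_i^TEx_i$ in the direction $E$, and its condition number is exactly $\|x_i\|$.

### 2.1 The generalized singular values of the data

By *truncation at level $t\ge0$* we mean computing the angles of $\widetilde ZV_t$, where $V_t$ consists of the right singular vectors of $\widetilde Z$ whose singular values exceed $t$.

**Proposition 2.1.** *Let $m=p=n=2$ and let $\epsilon$ be sufficiently small. For each of the following statements there are $\widetilde Z$ and $Z\in\mathcal B$, where $\|Z\|\le2$ and $Z$ has a simple angle $\theta_1$ with $\|x_1\|\le\sqrt2$, for which it holds.*

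*(a) No angle of $\widetilde Z$ lies within $0.06$ of $\theta_1$.*

*(b) For a level $t\geq 0$ prescribed in advance, truncation returns no angle within $c\,\epsilon^{2/3}$ of $\theta_1$. Here $c>0$ is absolute.*

*Proof.* (a) Take $A=\operatorname{diag}(1,2\epsilon)$, $B=\widetilde B=\operatorname{diag}(1,\epsilon)$ and $\widetilde A=A+\epsilon e_1e_2^T$. Then $\theta_1=\pi/4$ and $\|x_1\|=1/\sqrt2$. The matrix $\widetilde AB^{-1}=\left[\begin{smallmatrix}1&1\\0&2\end{smallmatrix}\right]$ has singular values $(3\pm\sqrt5)^{1/2}$, and the nearer angle is at distance $0.067\ldots$ from $\pi/4$.

(b) Let $\delta=\epsilon^{1/3}$. If $t<\delta$, take $B=\widetilde B=\operatorname{diag}(1,\delta)$, $A=\operatorname{diag}(1,1+\delta^2)B$ and $\widetilde A=A+\epsilon e_1e_2^T$. Then $\sigma_1=1$, $\|x_1\|=1/\sqrt2$, and nothing is truncated. The singular values of $\widetilde AB^{-1}=I+\delta^2\left[\begin{smallmatrix}0&1\\0&1\end{smallmatrix}\right]$ are $1+\frac{1\pm\sqrt2}{2}\delta^2+\mathcal O(\delta^4)$.

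If $t\ge\delta$, take $\widetilde Z=Z=[w_1,w_2]R$ with $u_i=v_i=e_i$, $\theta_1=\pi/6$, $\theta_2=\pi/3$ and $R=\left[\begin{smallmatrix}1&0\\\delta&\delta\end{smallmatrix}\right]$. Then $x_1=[1;-1]$ and $\sigma_{\min}(Z)\le\delta$, so at most one angle $\varphi$ is returned. The dominant eigenvector of $RR^T$ is $[\cos\vartheta;\sin\vartheta]$ with $\tan2\vartheta=2\delta/(1-2\delta^2)$. Therefore

$$
\sin^2\varphi-\sin^2\theta_1=\tfrac12\sin^2\vartheta=\tfrac12\delta^2+\mathcal O(\delta^4).\qquad\square
$$

Part (a) applies to every formulation that is mathematically equivalent to the GSVD, even if it is solved exactly. It also shows that a small backward error does not guarantee (1.2); see [1] for the general relation between backward and forward stability. Finally, a list of length $n$ must use $\epsilon$. If it did not, letting $\epsilon\to0$ would force it to consist of the angles of a regular $\widetilde Z$.

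### 2.2 Near orthogonality of approximate components

An *approximate component* consists of an angle $\theta\in[0,\pi/2]$, a radius $\rho>0$ and arbitrary vectors $u\in\mathbb R^m$, $v\in\mathbb R^p$, $x\in\mathbb R^n$. With $\alpha=\sin\theta$ and $\beta=\cos\theta$, we associate with it

$$
w=\begin{bmatrix}\alpha u\\ \beta v\end{bmatrix},\quad
z=\begin{bmatrix}\beta u\\ -\alpha v\end{bmatrix},\quad
a=\frac1\rho\begin{bmatrix}\epsilon x\\ w-\widetilde Zx\end{bmatrix},\quad
b=\begin{bmatrix}\widetilde Z^Tz/\epsilon\\ z\end{bmatrix}. \tag{2.2}
$$

By (2.1), an exact component of any $Z\in\mathcal B$, taken with $\rho=\epsilon\|x\|$, satisfies

$$
\|w\|=1,\qquad\|a\|^2\le2,\qquad\|b\|^2\le2. \tag{2.3}
$$

**Lemma 2.2.** *Any two approximate components satisfy $w_i^Tz_j=\rho_i\,a_i^Tb_j$. If $\theta_i\ne\theta_j$, then*

$$
w_i^Tw_j=h_{ij}\rho_i\,a_i^Tb_j+h_{ji}\rho_j\,a_j^Tb_i,\qquad
h_{ij}=\frac{\cot(\theta_i-\theta_j)-\cot(\theta_i+\theta_j)}2, \tag{2.4}
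$$

*and*

$$
|w_i^Tw_j|\le\frac{\max\{\rho_i|a_i^Tb_j|,\ \rho_j|a_j^Tb_i|\}}{|\theta_i-\theta_j|}. \tag{2.5}
$$

*Proof.* The first identity is $w_i^Tz_j=x_i^T\widetilde Z^Tz_j+(w_i-\widetilde Zx_i)^Tz_j$. Put $s_\pm=u_i^Tu_j\pm v_i^Tv_j$. The addition formulas give

$$
w_i^Tz_j-w_j^Tz_i=\sin(\theta_i-\theta_j)\,s_+,\qquad
w_i^Tz_j+w_j^Tz_i=\sin(\theta_i+\theta_j)\,s_-,
$$

$$
2w_i^Tw_j=\cos(\theta_i-\theta_j)\,s_+-\cos(\theta_i+\theta_j)\,s_-.
$$

Eliminating $s_\pm$ proves (2.4). With $d=|\theta_i-\theta_j|$ we have $d\le\theta_i+\theta_j\le\pi-d$. Both cotangents are therefore at most $\cot d\le1/d$ in modulus, and (2.5) follows from $|s-t|+|s+t|=2\max\{|s|,|t|\}$. $\square$

Thus components of *different* pairs in $\mathcal B$ are nearly orthogonal once their angles are separated relative to their own first order bounds. To count such components without losing a factor $n$, we use the cancellation in (2.4). The following lemma is a matrix form of a theorem of Caspers, Sukochev and Zanin [5], which builds on [4, 14]. The transference argument is also theirs.

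**Lemma 2.3.** *Let $\Omega:\mathbb R^3\setminus\{0\}\to\mathbb C$ be smooth and homogeneous of degree zero. There is a constant $c_\Omega$ with the following property. For all $N$, all $\Xi\in\mathbb C^{N\times N}$, all points $\xi_i,\eta_j\in\mathbb R^3$ with $\xi_i\neq\eta_j$, and all $t>0$, the matrix $[\Omega(\xi_i-\eta_j)\Xi_{ij}]$ has at most $c_\Omega\|\Xi\|_1/t$ singular values larger than $t$.*

*Proof.* Theorem 2.3 of [5] states that, for a semifinite von Neumann algebra $\mathcal M$, the Fourier multiplier with symbol $\Omega$ is bounded from $L_1(\mathcal M\otimes L_\infty(\mathbb T^3))$ to $L_{1,\infty}(\mathcal M\otimes L_\infty(\mathbb T^3))$. We take $\mathcal M=B(\ell^2)$, so the bound does not depend on $N$.

For integer points, apply the multiplier to the function $D_1(s)\Xi D_2(s)$ of $s\in\mathbb T^3$, where $D_1=\operatorname{diag}(e^{\mathrm i\xi_i\cdot s})$ and $D_2=\operatorname{diag}(e^{-\mathrm i\eta_j\cdot s})$. The result is $D_1(s)[\Omega(\xi_i-\eta_j)\Xi_{ij}]D_2(s)$. The singular values of both functions are independent of $s$, and the claim follows. Homogeneity extends it to rational points, and continuity to all points. $\square$

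**Theorem 2.4 (packing inequality).** *Let $K\ge1$ and $\tau^2\ge2$. Suppose that $N$ approximate components satisfy $\|w_i\|=1$ and $\|a_i\|,\|b_i\|\le\tau$, and are divided into at least two nonempty groups such that*

- *$u_i^Tu_j=v_i^Tv_j=0$ for $i\ne j$ in the same group;*
- *$|\theta_i-\theta_j|\ge K\max\{\rho_i,\rho_j\}$ for $i,j$ in different groups.*

*Then, with an absolute constant $C_0$,*

$$
N-n\le C_0\,\tau^2N/K. \tag{2.6}
$$

*Moreover, $N\le n$ if $K\ge\frac52\tau^2n$.*

*Proof.* Since there are at least two groups, $K\rho_i\le\pi/2$ for every $i$. Let $W=[w_1,\dots,w_N]$, and let $P$ be the orthogonal projector onto the orthogonal complement of the range of $\widetilde Z$. Then $\|Pw_i\|\le\|w_i-\widetilde Zx_i\|\le\tau\rho_i$, so

$$
\|W^TPW\|_1\le\frac{\pi^2\tau^2N}{4K^2}. \tag{2.7}
$$

The matrix $W^T(I-P)W$ has rank at most $n$. Hence

$$
F=(W^TW-I)-W^TPW
$$

has the eigenvalue $-1$ with multiplicity at least $N-n$.

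Suppose that $K\ge\frac52\tau^2n$ and $N>n$, and retain only $n+1$ components. By (2.5), the entries of $W^TW-I$ are at most $\tau^2/K$ in modulus, and its diagonal vanishes. Then $\|F\|\le\frac25+\frac{\pi^2}{25}<1$, a contradiction. This proves the last assertion.

For (2.6), fix a smooth function $\psi$ that vanishes on $[0,\frac12]$ and equals $1$ on $[1,\infty]$. On $(\mathbb C\times\mathbb R)\setminus\{0\}$ define

$$
\Omega(\zeta,t)=\frac t\zeta\,\psi\Big(\frac{|\zeta|}{|t|}\Big),\qquad \Omega(0,t)=0.
$$

This function is smooth and homogeneous of degree zero, and it equals $t/\zeta$ when $|\zeta|\ge|t|$. Put $\omega_j=e^{2\mathrm i\theta_j}$. For $i,j$ in different groups,

$$
\cot(\theta_i-\theta_j)=\mathrm i\,\frac{\omega_i+\omega_j}{\omega_i-\omega_j},\qquad
\cot(\theta_i+\theta_j)=\mathrm i\,\frac{\omega_i+\bar\omega_j}{\omega_i-\bar\omega_j}.
$$

Both denominators have modulus at least $2\sin|\theta_i-\theta_j|\ge K\rho_i$.

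Let $\Xi_{ij}=a_i^Tb_j$ for $i\ne j$, and $\Xi_{ii}=0$. The matrix $[a_i^Tb_j]$ and its diagonal each have trace norm at most $\tau^2N$, so $\|\Xi\|_1\le2\tau^2N$. For $i\neq j$ in the same group, $w_i^Tw_j=w_i^Tz_j=0$, and hence $\Xi_{ij}=0$. Consequently (2.4) gives $W^TW-I=H+H^T$, where

$$
H_{ij}=\frac{\mathrm i}{K}\Big[\frac{\omega_i+\omega_j}2\,\Omega(\omega_i-\omega_j,K\rho_i)-\frac{\omega_i+\bar\omega_j}2\,\Omega(\omega_i-\bar\omega_j,K\rho_i)\Big]\Xi_{ij}.
$$

Multiplying the entries of $\Xi$ by $(\omega_i+\omega_j)/2$, or by $(\omega_i+\bar\omega_j)/2$, does not increase the trace norm. Apply Lemma 2.3 with $\xi_i=(\omega_i,K\rho_i)$ and $\eta_j=(\omega_j,0)$ or $(\bar\omega_j,0)$. It shows that $H+H^T$ is a sum of four matrices, each with at most $12c_\Omega\tau^2N/K$ singular values larger than $\frac16$. By (2.7), $W^TPW$ has at most $15\tau^2N/K$ such singular values.

Therefore $F=F_1+F_2$ with $\|F_1\|\le\frac56$ and $\operatorname{rank}F_2\le(48c_\Omega+15)\tau^2N/K$. The matrix $F_2$ is injective on the eigenspace of $F$ for $-1$. This proves (2.6) with $C_0=48c_\Omega+15$. $\square$

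## 3 The attainable accuracy of generalized singular values

### 3.1 An upper bound

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $m,p\ge n$, all $\widetilde Z\in\mathbb R^{(m+p)\times n}$, all $\epsilon>0$ and all integers $0\le k<n$, there is a $K$-accurate list of length $n+k$ with*

$$
K=C\,\frac n{k+1}.
$$

*For $k=0$ one may take $K=5n$.*

The proof uses a weighted form of the classical duality between packing and piercing intervals.

**Lemma 3.2.** *Let each member $J$ of a family of compact intervals have an integer demand $d(J)\ge0$, with $d(J)=0$ if $J\subset(-\infty,0)$. Suppose that every finite disjoint subfamily has total demand at most $N$. Then there is a list of $N$ nonnegative numbers with at least $d(J)$ entries in every $J$.*

*Proof.* Let $f(t)$ be the largest total demand of a finite disjoint subfamily contained in $(-\infty,t]$. Then $f$ is nondecreasing, vanishes for $t<0$ and is at most $N$. Put $\varphi_l=\inf\{t:f(t)\ge l\}$ for $1\le l\le\max f$, and fill the list with zeros.

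For $J=[s,t]$, let $l_0=\max_{r<s}f(r)$. Then $f(t)\ge l_0+d(J)$, so $\varphi_l\in J$ for $l_0<l\le l_0+d(J)$. $\square$

*Proof of Theorem 3.1.* To each GSVD of each $Z\in\mathcal B$ attach the intervals

$$
I_i=[\theta_i-K\rho_i,\ \theta_i+K\rho_i],\qquad\rho_i=\epsilon\|x_i\|.
$$

For a compact interval $J$, let $d(J)\le n$ be the maximum of $\#\{i:I_i\subset J\}$ over all these GSVDs.

Suppose that disjoint intervals $J_1,\dots,J_q$ have total demand greater than $n+k$. For each $J_l$, choose a GSVD that attains $d(J_l)$, and let the components counted form one group. Retain $N=n+k+1\le2n$ components in all. At least two groups remain, because $N>n$.

By (2.3), Theorem 2.4 applies with $\tau^2=2$ and gives $k+1\le4C_0n/K$. This is false for $C=4C_0+1$. For $k=0$ and $K=5n$, the last assertion of Theorem 2.4 gives the contradiction instead.

Lemma 3.2 now provides a list of length $n+k$ that meets all demands. Fix a GSVD of some $Z\in\mathcal B$ and a set $S$ of indices. The connected components $J$ of $\bigcup_{i\in S}I_i$ are disjoint, and each contains at least $\#\{i\in S:I_i\subset J\}$ entries. So the union contains at least $|S|$ entries.

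By Hall's marriage theorem, there are distinct $j(i)$ with $\varphi_{j(i)}\in I_i$. Replacing entries larger than $\pi/2$ by $\pi/2$ does not increase any error. $\square$

### 3.2 A lower bound

**Theorem 3.3.** *Let $m,p\ge n$ and $0\le k<n$, and let $\epsilon>0$ be sufficiently small in terms of $n$ and $k$. There is a $\widetilde Z$ with $\|\widetilde Z\|\le2$ for which no list of length $n+k$ is $K$-accurate with*

$$
K\le\frac n{80(k+1)}.
$$

*This remains true if the indices in (1.2) need not be distinct.*

*Proof.* Let $d=\lfloor n/(k+1)\rfloor$, so that $K\le d/40$. We first construct a pair of order $d$ that requires $d+1$ entries.

Let $\mu_j=2^jd\epsilon$ for $1\le j\le d$, and $\mu_0=-\sum_{j\geq1}\mu_j$. Then

$$
|\mu_j|\ge2d\epsilon,\qquad|\mu_i-\mu_j|\ge\tfrac13(|\mu_i|+|\mu_j|)\quad(i\ne j). \tag{3.1}
$$

Let $v_0,\dots,v_d\in\mathbb R^d$ be the unit vertices of a regular simplex, so that $v_i^Tv_j=-1/d$ for $i\neq j$. For $\lambda\in[1,1.1]$, set

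$$
H=\lambda I+\frac d{d+1}\sum_{j=0}^d\mu_jv_jv_j^T,\qquad q=-\frac1{d+1}\sum_{j=0}^d\mu_jv_j.
$$

Direct calculation gives

$$
Hv_j=(\lambda+\mu_j)v_j+q,\qquad q^Tv_j=-\mu_j/d. \tag{3.2}
$$

In particular $\|q\|\ge2\epsilon$. Also $H\to\lambda I$ as $\epsilon\to0$, so $H$ is positive definite for small $\epsilon$. Define

$$
\delta=\frac\epsilon{2\|q\|},\qquad\widetilde B=I-(1-\delta)\frac{qq^T}{\|q\|^2},\qquad\widetilde A=H^{1/2}\widetilde B.
$$

For each $j$, put $\nu_j=\|H^{1/2}v_j\|$, $u_j=H^{1/2}v_j/\nu_j$ and $G_j=H^{1/2}-u_jq^T/\nu_j$. Since

$$
\|G_j\widetilde B-\widetilde A\|=\|\widetilde Bq\|/\nu_j=\epsilon/(2\nu_j)\le\epsilon,
$$

the pair $(G_j\widetilde B,\widetilde B)$ belongs to $\mathcal B$. By (3.2), $\nu_j^2=\lambda+(1-1/d)\mu_j$ and

$$
G_jv_j=\sigma_ju_j,\qquad G_j^Tu_j=\sigma_jv_j,\qquad\sigma_j=(\lambda+\mu_j)/\nu_j.
$$

This pair therefore has a component with angle $\theta_j=\arctan\sigma_j$ and right vector $x_j=\cos\theta_j\,\widetilde B^{-1}v_j$. By (3.1) and (3.2),

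$$
\epsilon\|x_j\|\le\epsilon+\frac{\epsilon|q^Tv_j|}{\delta\|q\|}=\epsilon+\frac{2|\mu_j|}d\le\frac{5|\mu_j|}{2d},
\qquad\text{so}\qquad K\epsilon\|x_j\|\le\frac{|\mu_j|}{16}.
$$

On the other hand, $\theta_j=f(\mu_j)$ with

$$
f(\mu)=\arctan\frac{\lambda+\mu}{\sqrt{\lambda+(1-1/d)\mu}},\qquad f'(0)=\frac{1+1/d}{2\sqrt\lambda\,(1+\lambda)}>\frac15.
$$

For small $\epsilon$, (3.1) gives $|\theta_i-\theta_j|\ge(|\mu_i|+|\mu_j|)/15$. Hence the $d+1$ intervals with centers $\theta_j$ and radii $K\epsilon\|x_j\|$ are disjoint. They shrink to the point $\arctan\sqrt\lambda$ as $\epsilon\to0$.

Now take the direct sum of $k+1$ such pairs and $n-d(k+1)$ scalar pairs $(\sqrt\lambda,1)$, with a different $\lambda\in[1,1.1]$ for each summand. Append zero rows if $m>n$ or $p>n$. For small $\epsilon$, the result has norm at most $2$. Perturbing at most one summand at a time, we obtain

$$
(k+1)(d+1)+n-d(k+1)=n+k+1
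$$

disjoint intervals. A $K$-accurate list must meet each of them. $\square$

In this construction $\epsilon$ is exponentially small in $n/(k+1)$. Theorem 3.1 is thus optimal among bounds that are uniform in $\epsilon$, but a smaller factor may be possible when $\epsilon$ is bounded from below.

## 4 Computational strategies based on augmented matrices

The demands in Section 3 are maxima over $\mathcal B$. We now replace them by inertia counts. Throughout this section $\|\widetilde Z\|\le1$ and $\epsilon\le\frac12$, so that $\|x_i\|\ge\frac12$ for every $Z\in\mathcal B$.

### 4.1 The augmented matrices

A *window* is a pair $g=(\varphi,\rho)$ with $\rho=2^{-l}\pi/2\ge\epsilon$ for an integer $l\ge0$, and $\varphi\in\rho\mathbb Z\cap[0,\pi/2]$. It *covers* $\theta$ if $|\theta-\varphi|\le\rho/2$. With $\alpha=\sin\varphi$ and $\beta=\cos\varphi$, define

$$
T_g=\begin{bmatrix}\frac\epsilon\rho\alpha I_m&0&-\widetilde A\\0&\frac\epsilon\rho\beta I_p&-\widetilde B\\\beta\widetilde A^T&-\alpha\widetilde B^T&0\end{bmatrix},\qquad
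W_g=\begin{bmatrix}\alpha I_m&0&0\\0&\beta I_p&0\end{bmatrix}.
$$

The scaling of the identity blocks resembles that of the augmented least squares system [3]. For a finite set $\mathcal G$ of windows, let $T=\operatorname{diag}(T_g)$, let $W$ be the block row of the $W_g$, and put

$$
M(\mathcal G)=\begin{bmatrix}-\epsilon I&T\\T^T&\epsilon(I-500\,W^TW)\end{bmatrix}.
$$

This symmetric matrix contains no cross product of $\widetilde A$ or $\widetilde B$. We make one assumption on rounding errors.

**(R)** Each computed inertia is the exact inertia of $M(\mathcal G)+\Delta$ for a symmetric $\Delta$ with $\|\Delta\|\le\epsilon/2$. The matrix $\Delta$ may differ from call to call.

We will have $|\mathcal G|=\mathcal O(n)$, and hence $\|M(\mathcal G)\|=\mathcal O(1+n\epsilon)$. A backward stable symmetric eigensolver therefore satisfies (R) once $\epsilon$ exceeds the unit roundoff times a polynomial in the dimensions.

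Let $\nu(\mathcal G)$ be the computed number of negative eigenvalues minus the order of $T$, and let $\nu(\emptyset)=0$. We identify an approximate component with angle $\varphi$ and radius $\rho$ with the vector $y_g=[u;v;\epsilon x/\rho]$. By (2.2), its *energy* is

$$
E_g^2:=\|y_g\|^2+\|T_gy_g\|^2/\epsilon^2=\|w_g\|^2+\|a_g\|^2+\|b_g\|^2.
$$

For $y=(y_g)_{g\in\mathcal G}$ we write $E(y)^2=\sum_gE_g^2$. Note that $Wy=\sum_gw_g$.

**Lemma 4.1.** *Assume (R).*

*(a) There is a subspace of dimension $\nu(\mathcal G)$ on which $E(y)^2\le1000\|Wy\|^2$.*

*(b) Fix a GSVD of $Z\in\mathcal B$ and disjoint index sets $S_g$, $g\in\mathcal G$. Suppose that $g$ covers $\theta_i$ for all $i\in S_g$, and that $\epsilon\|[x_i]_{i\in S_g}\|\le\rho_g$. Then $\nu(\mathcal G)\ge\sum_g|S_g|$.*

*Proof.* The matrix $M+\Delta$ lies between $M-\frac\epsilon2I$ and $M+\frac\epsilon2I$. Both have a negative definite leading block. Their Schur complements, divided by $\epsilon$, have the quadratic forms

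$$
\tfrac12\|y\|^2+\tfrac2{3\epsilon^2}\|Ty\|^2-500\|Wy\|^2\ \ge\ \tfrac12E(y)^2-500\|Wy\|^2,
$$

$$
\tfrac32\|y\|^2+\tfrac2{\epsilon^2}\|Ty\|^2-500\|Wy\|^2\ \le\ 2E(y)^2-500\|Wy\|^2.
$$

The number $\nu(\mathcal G)$ lies between the negative indices of these two forms. The first inequality proves (a). By the second, it suffices for (b) to find a subspace of dimension $\sum_g|S_g|$ on which $E(y)^2<250\|Wy\|^2$ for $y\ne0$.

Consider $g=(\varphi,\rho)$ with $\varphi\le\pi/4$; the other case follows by exchanging $A$ and $B$. For $i\in S_g$, put $\kappa_i=\tan\varphi/\tan\theta_i$ if $\varphi>0$, and $\kappa_i=0$ if $\varphi=0$. For real coefficients $t_g=(t_i)_{i\in S_g}$, take

$$
u=\sum t_i\kappa_i\frac{\beta_i}\beta u_i,\qquad v=\sum t_i\frac{\beta_i}\beta v_i,\qquad x=\sum t_ix_i.
$$

Then $z=\sum t_i\kappa_iz_i$ and $w=\sum t_i\widehat w_i$, where $\widehat w_i=[\kappa_i^2\alpha_iu_i;\beta_iv_i]$.

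If $\varphi>0$, then $\rho\le\varphi$, so $\varphi/2\le\theta_i\le3\pi/8$ and $\kappa_i\le1+\sqrt2$. Moreover, $(\kappa_i-1)\alpha_i=\sin(\varphi-\theta_i)/\beta$. These facts give

$$
\kappa_i\le1+\sqrt2,\qquad\|\widehat w_i-w_i\|\le\tfrac52\rho,\qquad\|\widehat w_i\|^2\ge\beta_i^2>\tfrac17.
$$

The same bounds hold if $\varphi=0$, since then $\theta_i\le\rho/2\le\pi/4$. Using orthogonality and (2.1), we obtain

$$
\|u\|^2+\|v\|^2\le14\|t_g\|^2,\quad\epsilon\|x\|\le\rho\|t_g\|,\quad\|w-\widetilde Zx\|\le\tfrac72\rho\|t_g\|,\quad\|\widetilde Z^Tz\|\le\tfrac52\epsilon\|t_g\|.
$$

Thus $E_g^2\le34\|t_g\|^2$. The vectors $\widehat w_i$ from all windows are mutually orthogonal, so $E(y)^2\le34\|t\|^2\le238\|Wy\|^2$. In particular the map $t\mapsto y$ is injective, and its range is the required subspace. $\square$

### 4.2 Two strategies

Both strategies start with a bisection, in the manner of the classical method for symmetric matrices [2]. We test the two windows of radius $\pi/2$, and call a tested window $g$ *active* if $\nu(\{g\})\ge1$. For each active $(\varphi,\rho)$, we test the windows of radius $\rho/2$ with centers $\varphi$ and $\varphi\pm\rho/2$, as far as they exist. Each window is tested at most once.

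Put $K_0=\lceil2000C_0\rceil$. The active windows have two properties.

- **(P1)** If $Z\in\mathcal B$ and $\rho\ge\epsilon\|x_i\|$ is a window radius, then an active window of radius $\rho$ covers $\theta_i$. This follows from Lemma 4.1(b) by induction on the level.
- **(P2)** A family of active windows in which any two members satisfy $|\varphi-\varphi'|\ge K_0\max\{\rho,\rho'\}$ has at most $2n$ members. Indeed, by Lemma 4.1(a), each active window carries an approximate component with $\|w\|=1$ and $\|a\|^2,\|b\|^2\le1000$. Now apply (2.6) with groups of size one.

By (P2), each level has at most $2K_0n$ active windows. The bisection therefore needs $\mathcal O(n\log(1/\epsilon))$ tests.

**Theorem 4.2.** *Assume $\|\widetilde Z\|\le1$, $\epsilon\le\frac12$ and (R), and let $0\le k<n$. From $\mathcal O(n\log(1/\epsilon))$ inertia computations of order $2(m+p+n)$, one obtains a list of length $n+k$ that satisfies (1.2) for every $Z\in\mathcal B$ with $K=\mathcal O(n/(k+1))$, except that the indices $j(i)$ need not be distinct.*

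*Proof.* Let $L=(K_0+1)n/(k+1)$. Scan the active windows in order of nondecreasing radius. Keep $(\varphi,\rho)$ if $\varphi$ is at distance at least $L\rho$ from all centers kept so far.

If $n+k+1$ windows were kept, (2.6) with $\tau^2=1000$ would give $k+1\le2000C_0n/L$, which is false. So we may output the kept centers, filled with zeros to length $n+k$.

If $\epsilon\|x_i\|\le\pi/2$, then by (P1) an active window of radius $\rho\le4\epsilon\|x_i\|$ covers $\theta_i$. Some kept center lies within $(L+\frac12)\rho$ of $\theta_i$. If $\epsilon\|x_i\|>\pi/2$, any entry will do. $\square$

The second strategy also recovers the multiplicities.

**Theorem 4.3.** *Assume $\|\widetilde Z\|\le1$, $\epsilon\le\frac12$ and (R). From $\mathcal O(n^2\log^2(1/\epsilon))$ inertia computations of order $\mathcal O(n(m+p))$ and polynomially many integer operations, one obtains a $K$-accurate list of length exactly $n$ with $K=\mathcal O(n^{3/2})$.*

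*Proof.* Let $L=320000K_0n$. For an active window put $I_g=[\varphi-(L+1)\rho,\ \varphi+(L+1)\rho]$. Consider all intervals $J$ whose endpoints occur among the endpoints of the $I_g$, and set

$$
\mathcal G(J)=\{g\text{ active}:\ L\rho\le\operatorname{dist}(\varphi,\mathbb R\setminus J)<4L\rho\},\qquad d(J)=\min\{n,\nu(\mathcal G(J))\}.
$$

The output is the list of Lemma 3.2 for these demands, with entries above $\pi/2$ replaced by $\pi/2$. All endpoints are integer multiples of the smallest radius, so the function $f$ in that lemma is found by dynamic programming on integers. The analysis has three steps.

*Step 1: disjoint intervals use few windows.* Let $J_1,\dots,J_q$ be disjoint, and let $Q=\sum_l|\mathcal G(J_l)|$. Say that two of these windows conflict if $|\varphi-\varphi'|<K_0\max\{\rho,\rho'\}$.

Suppose that they conflict and $\rho'\le\rho$. Since $L\ge2K_0$, they belong to the same $J_l$, and $4L\rho'>\operatorname{dist}(\varphi',\mathbb R\setminus J_l)>L\rho/2$. The radii are dyadic, so $\rho'\ge\rho/4$.

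A window thus conflicts with at most $8K_0$ windows of each of five radii, itself included. Hence there is a subfamily of at least $Q/(40K_0)$ windows without conflicts, and (P2) gives

$$
Q\le80K_0n=L/4000. \tag{4.1}
$$

For $q=1$, this also bounds the order of the matrices.

*Step 2: disjoint intervals have total demand at most $n$.* Suppose otherwise. Then at least two of the sets $\mathcal G(J_l)$ are nonempty. Windows from different sets satisfy $|\varphi-\varphi'|\ge L\max\{\rho,\rho'\}$, so every radius involved is at most $\pi/(2L)$.

The subspaces of Lemma 4.1(a) have total dimension greater than $n$. We can therefore choose vectors $y^{(l)}$ in them, not all zero, whose $x$-parts satisfy $\sum_gx_g=0$, the sum running over all $Q$ windows. Let $E^2=\sum_gE_g^2>0$ and $w=\sum_gw_g$. Since $w=\sum_g(w_g-\widetilde Zx_g)$,

$$
\|w\|^2\le\Big(\sum_g\rho_gE_g\Big)^2\le\frac{\pi^2Q}{4L^2}E^2.
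$$

By (2.5), $|w_g^Tw_{g'}|\le E_gE_{g'}/L$ for windows from different sets. Hence

$$
\|w\|^2\ge\sum_l\Big\|\sum_{g\in\mathcal G(J_l)}w_g\Big\|^2-\frac1L\Big(\sum_gE_g\Big)^2\ge\Big(\frac1{1000}-\frac QL\Big)E^2.
$$

By (4.1), these two bounds are incompatible. Thus Lemma 3.2 applies with $N=n$.

*Step 3: the matching.* Fix a GSVD of $Z\in\mathcal B$, and consider first the indices with $2\sqrt n\,\epsilon\|x_i\|\le\pi/2$. By (P1), $\theta_i$ is covered by an active window $g_i$ whose radius satisfies

$$
2\sqrt n\,\epsilon\|x_i\|\le\rho_i\le4\sqrt n\,\epsilon\|x_i\|.
$$

Let $J$ be one of the intervals considered, and suppose that $I_{g_i}\subset J$. Then $D=\operatorname{dist}(\theta_i,\mathbb R\setminus J)\ge(L+\frac12)\rho_i$. Let $\rho\ge\rho_i$ be the largest window radius with $(L+\frac12)\rho\le D$. We have $D<(2L+1)\rho$. This follows from maximality if $\rho<\pi/2$, and from $|J|\le(2L+3)\pi/2$ otherwise.

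An active window of radius $\rho$ covering $\theta_i$ exists by (P1), and these inequalities place it in $\mathcal G(J)$. Assign $i$ to this window. The resulting index sets satisfy

$$
\epsilon\|[x_i]_{i\in S_g}\|\le\sqrt n\,\max_{i\in S_g}\epsilon\|x_i\|\le\rho_g.
$$

Lemma 4.1(b) gives $d(J)\ge\#\{i:I_{g_i}\subset J\}$.

As in the proof of Theorem 3.1, Hall's theorem yields distinct $j(i)$ with $\varphi_{j(i)}\in I_{g_i}$. Therefore

$$
|\theta_i-\varphi_{j(i)}|\le(L+\tfrac32)\rho_i\le(4L+6)\sqrt n\,\epsilon\|x_i\|.
$$

For the remaining indices the right-hand side exceeds $\pi/2$, so they may take the unused entries. $\square$

With $\epsilon$ at the level of the rounding errors, Theorem 4.3 is a forward stable method in working precision. Each value receives an error bounded by its own condition number, times the unit roundoff, times a polynomial in the dimensions. The constants are large and have not been optimized, and we make no claim of practical efficiency.

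## 5 Conclusions

We have studied how accurately the individual generalized singular values of a regular pair with $m,p\ge n$ can be recovered from data with a known error bound $\epsilon$. There are three conclusions.

(i) Neither a formulation equivalent to the GSVD nor truncation at a level chosen from $\epsilon$ alone attains the first order bounds $\epsilon\|x_i\|$ for all data.

(ii) For $0\le k<n$, a list of $n+k$ numbers attains all these bounds simultaneously and one-to-one, up to a factor of order $n/(k+1)$. This order is the best possible uniformly in $\epsilon$.

(iii) Backward stable inertia computations produce such a list of length $n$ with the factor $\mathcal O(n^{3/2})$. They attain the optimal factor if multiplicities are disregarded.

We leave open whether the optimal factor and the one-to-one correspondence can be obtained together at a cost comparable to that of one GSVD.
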